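# The Arrow of Depth: Time Reversal in Random Neural Networks with Batch Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deep random networks with batch normalization settle in a state of nearly maximal entropy, which has been compared to thermodynamic equilibrium. A system in equilibrium looks the same when it is run backward. We ask whether depth has this property: given the Gram matrices of consecutive deep layers, can one tell which end is closer to the input? For a class of activations that includes tanh, we prove that the number of layers necessary and sufficient for this task is of order width/batch-size³. We also compute the limiting success probability of the best test. It depends on the activation through a single Hermite coefficient, and at one value of this coefficient the best test does no better than guessing. In contrast, two layers suffice if individual neurons are observed, however large the width.

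## 1 Introduction

The hidden representations of a random network form a Markov chain indexed by depth. Joudaki, Daneshmand and Bach [11] argue that batch normalization drives this chain toward maximum entropy, like an isolated system approaching equilibrium. They also ask whether the approach is a gradient flow.

High entropy is a property of one layer. Equilibrium also constrains the transitions, since by detailed balance a trajectory and its reversal are equally likely. For finite Markov chains, detailed balance is necessary for being a gradient flow of relative entropy [8]. This suggests the following question. Once the input has been forgotten, do the representations still show the direction of depth, and how many layers does it take to see it?

We hide the weights and list the Gram matrices of consecutive layers, either in order or in reverse. We call the total variation distance between the two lists the *arrow*. The best guess of the order is correct with probability $(1+\text{Arrow})/2$.

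**Theorem 1 (Informal).** *Consider a batch-normalized multi-layer perceptron with Gaussian weights, a sigmoidal activation, and a nearly orthonormal input batch. Let $\kappa$ be the fraction of the Gaussian variance of the activation that is explained by its linear part, and put*
$$\tau=\frac{\text{observed layers}\times\text{batch-size}^3}{\text{width}}.$$
*After a logarithmic number of initial layers, and unless $\kappa^3+\kappa=1$,*
$$\frac{\tau}{\tau+O(1)}\le \text{Arrow}\le O(\sqrt\tau).$$
*As the width and then the batch size grow with $\tau$ fixed,*
$$\text{Arrow}\to\operatorname{erf}\Big(\tfrac12\sqrt{\sigma(\kappa)\tau}\Big),\qquad \sigma(\kappa)=\frac{\kappa^2(1-\kappa-\kappa^3)^2}{2(1+\kappa)(1+\kappa+\kappa^2)(2-\kappa^2)^3}.$$

The upper bound comes from approximating the whole trajectory of Gram matrices, in total variation, by a reversible Gaussian process. The lower bound comes from the skewness of the increments, a classical test of reversibility for time series [19].

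Earlier analyses of batch normalization locate the Gram matrix. [22] finds its fixed points at infinite width and diagonalizes the linearized dynamics by symmetry, a device that we reuse. [6] bounds the finite-width deviations for linear activations, assuming a bound on singular values. [11, 12] treat non-linear activations under mixing assumptions, which we do not need. Quantitative central limit theorems for networks [1, 9] concern the outputs at a fixed depth. [7] cautions that asymmetric predictability between layers need not indicate an arrow of time. To our knowledge, the reversibility of the representation chain has not been determined before.

The ratio batch-size³/width is familiar from the comparison of one Wishart matrix with a Gaussian matrix [3, 10]. There, [3] introduces the signed triangle statistic and [18] obtains an error-function profile. [4] allows independent log-concave entries. [15] uses Stein kernels to allow dependent entries in Wasserstein distance, and we borrow this idea. These results do not decide reversibility, because a non-Gaussian chain can satisfy detailed balance. Indeed, $\sigma$ vanishes when $\kappa^3+\kappa=1$. Our main technical step controls the Gram matrix after the activation *conditionally* on the Gram matrix before it.

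## 2 Steady state of representations

### 2.1 Notations

We write $|\cdot|$ for the Euclidean (Hilbert–Schmidt) norm of a vector, matrix, tensor or linear map, and $\|\cdot\|$ for the operator norm. We put $\|u\|_p=(\mathbb E|u|^p)^{1/p}$. The constants in $\lesssim$ and $O(\cdot)$, and $c>0$, depend only on the activation and on $p$. Only finitely many exponents $p\ge2$ are used. Total variation, relative entropy and quadratic Wasserstein distance are denoted by $d_{tv}$, $\mathrm{KL}$ and $W_2$.

### 2.2 Gram matrices form a Markov chain

Following [11], a batch of $n$ samples in a network of width $d$ evolves as
$$H_{k+1}=W_kA_k,\qquad A_k=d^{-1/2}F\circ N(H_k)\in\mathbb R^{d\times n},$$
where the weight matrices have i.i.d. standard Gaussian entries. The normalization acts on each row by $N(h)=\sqrt n\,Ph/|Ph|$, where $P$ is the orthogonal projection onto a subspace $\mathcal E$ of dimension $m$. We cover two cases.

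- **Without centering.** $\mathcal E=\mathbb R^n$ and $F$ is odd. The symmetry group consists of the signed permutations.
- **With centering.** $\mathcal E=\mathbf 1^\perp$. The symmetry group consists of the permutations.

Let $g$ be a standard Gaussian vector in $\mathcal E$, and let $I$ be the identity of $\mathcal E$. By symmetry, there is $\beta>0$ such that $\phi=\beta^{-1/2}P\,F\circ N$ satisfies $\mathbb E\phi(g)\phi(g)^\top=I$. From now on $H_k$ stands for $\beta^{-1/2}H_kP$, and $h_{k,i}$ denotes its $i$-th row. The Gram matrices before and after the activation are
$$S_k=\frac1d\sum_i h_{k,i}h_{k,i}^\top,\qquad C_k=\frac1d\sum_i\phi(h_{k,i})\phi(h_{k,i})^\top .$$
Given the past, $H_{k+1}=G_{k+1}C_k^{1/2}$ for a fresh standard Gaussian matrix $G_{k+1}$. Hence, given $S_k$ and the earlier layers, $H_k$ is uniform among the matrices with Gram matrix $S_k$. It follows that $(S_k)_{k\ge1}$ is a homogeneous Markov chain.

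### 2.3 Linearization at the stationary moments

Let $\gamma\sim\mathcal N(0,1)$ and $f=(F-\mathbb EF(\gamma))/\sqrt{\operatorname{Var}F(\gamma)}$. Define
$$\kappa=(\mathbb E\gamma f(\gamma))^2,\qquad \kappa'=\tfrac12\operatorname{Cov}(f(\gamma)^2,\gamma^2)=\mathbb E\gamma f(\gamma)f'(\gamma).$$

**Assumption 1 (Activation).** $F$ is $C^1$ with bounded derivative, $0<\kappa<1$, and $|\kappa'|<1$.

Every non-linear, odd, increasing $C^1$ function that is concave on $[0,\infty)$ qualifies, because $0\le xff'\le f^2$ and the second inequality is not an identity. Examples are tanh, erf and arctan. With centering, the logistic function also qualifies.

Let $\mathbb V$ be the space of symmetric operators on $\mathcal E$, and let $\mathrm{Id}$ be the identity of $\mathbb V$. Under the symmetry group, $\mathbb V$ splits into three non-isomorphic, absolutely irreducible parts. These are the multiples of $I$, the matrices $PDP$ with $D$ diagonal and traceless, and the orthogonal complement of the first two. Let $\Pi$ project onto the last part, which has codimension $n$, and write $\hat B=\Pi B$. Without centering, $\Pi$ deletes the diagonal. Put
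$$Q(h)=hh^\top-I,\qquad Y(h)=\phi(h)\phi(h)^\top-I,$$
$$K=\tfrac12\mathbb E[Y\otimes Q],\qquad U=Y-KQ,\qquad \Sigma=\mathbb E[U\otimes U].$$
These functions are evaluated at $g$ unless stated otherwise. Since $\mathbb E[Q\otimes Q]=2\,\mathrm{Id}$, the matrices $U$ and $Q$ are uncorrelated.

**Lemma 2 (One neuron).** *For $n\ge n_0(F,p)$, the following hold.*

1. *Each $u\in\{Q,Y,U\}$ is centered, with $\|u\|_p\lesssim n$ and $\|\langle B,u\rangle\|_p\lesssim|B|$. The operator norm of $\nabla u$ is $O(\sqrt n)$ in $L^p$. Moreover, $|Y|\lesssim n$ everywhere.*
2. *$K$ and $\Sigma$ are scalar on each of the three parts, with $\|K\|\le1-c$ and $c\,\mathrm{Id}\preceq\Sigma\preceq c^{-1}\mathrm{Id}$. We have $K\Pi=\kappa_n\Pi$ with $\kappa_n=\kappa+O(n^{-1/2})$, and $|K-\kappa\,\mathrm{Id}|+|\mathbb E[Y\otimes Y]-2\,\mathrm{Id}|\lesssim\sqrt n$.*
3. *The tensor $\mathcal T[A,B,D]=8\operatorname{tr}(\hat A\hat B\hat D)$ has $|\mathcal T|^2=8n^3+O(n^{5/2})$. For $u_1,u_2,u_3\in\{Q,Y\}$,*
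$$|\mathbb E[u_1\otimes u_2\otimes u_3]-t\,\mathcal T|\lesssim n^{5/4},$$
*where $t=1$ if the three functions coincide and $t=\kappa$ otherwise.*

The proof is in Appendix A. Write $\mathbb E_\Delta$ for the expectation over $h\sim\mathcal N(0,I+\Delta)$. For $|\Delta|\le\frac12$ and a Hilbert-valued function $u$, the Hermite expansion of the Gaussian likelihood ratio gives
$$\mathbb E_\Delta u=\sum_{j\ge0}a_j(u)[\Delta^{\otimes j}],\qquad a_j(u)=\frac{\mathbb E_0[u\otimes \mathrm{He}_{2j}]}{2^jj!},\qquad |a_j(u)|\le\|u\|_2. \tag{1}$$
The bound follows from Bessel's inequality and $(2j)!\le(2^jj!)^2$. In particular, the likelihood ratio is bounded in $L^2$, so the moment bounds in Lemma 2(1) also hold under $\mathbb E_\Delta$.

The mean-field map $\Phi(\Delta)=\mathbb E_\Delta Y$ has $\Phi(0)=0$ and $D\Phi(0)=K$. Applying (1) to $\langle B,Y\rangle$ gives $\|D\Phi(\Delta)-K\|\lesssim|\Delta|$. We can therefore fix $\rho\in(0,\frac12)$ and $\alpha<1$, depending only on $F$, such that $\|D\Phi\|\le\alpha$ on the ball $|\Delta|\le\rho$.

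### 2.4 Concentration with depth

We observe the layers $\ell,\dots,\ell+L$, where $L\ge1$. The input is fixed, and throughout the paper
$$n\ge n_0,\quad d\ge n^2\log^2d,\quad |C_0-I|\le\rho,\quad \ell\ge c_1\log d,\quad \ell+L\le e^{c_2d/n^2}. \tag{regime}$$
Here $n_0$ and $c_1$ are large and $c_2$ is small, depending on $F$. A typical Gaussian input satisfies the condition on $C_0$. We call a layer *deep* if its index exceeds a sufficiently large multiple of $\log d$. We put
$$\varepsilon=n^{-1/4}+n/\sqrt d,\qquad v=(1-\kappa^2)^{-1}.$$

It is convenient to truncate the chain. Let $\Delta_k$ be the projection of $C_k-I$ onto the ball of radius $\rho$, and draw the next layer with covariance $I+\Delta_k$. Define
$$X_k=\sqrt d\,(S_k-I),\qquad Z_k=\sqrt d\,\Delta_k,\qquad r_k=\sqrt d\,\Phi(\Delta_k)-KZ_k,$$
and $\xi_{k+1}(u)=d^{-1/2}\sum_i(u(h_{k+1,i})-\mathbb E_{\Delta_k}u)$. Then
$$X_{k+1}=Z_k+\xi_{k+1}(Q),\qquad Z_{k+1}=KZ_k+r_k+\xi_{k+1}(Y), \tag{2}$$
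where the second identity holds unless the projection is active.

The projection can be active only if $|\xi_{k+1}(Y)|>(1-\alpha)\rho\sqrt d$. By Hoeffding's inequality in Hilbert space [16], this has probability at most $2e^{-cd/n^2}$. Thus the truncated chain agrees with the network up to layer $\ell+L$, except with probability $d^{-10}/L$. The correction to (2) is $O(d^{-10})$ in $L^p$, and we absorb it in the other errors. **All moments of the chain below refer to the truncated chain.** The theorems concern the network itself.

**Lemma 3 (Steady state).** *Every smooth Hilbert-valued function $u$ of finitely many pairs $(X_k,Z_k)$, $k\ge1$, obeys*
$$\|u-\mathbb Eu\|_p^2\lesssim\sum_k\|\nabla_{(X_k,Z_k)}u\|_{2p}^2. \tag{3}$$
*For deep $k$, the following also hold.*

1. *For $V\in\{X_k,Z_k\}$, we have $|\mathbb EV|\lesssim n/\sqrt d$, and $\|AV\|_p\lesssim|A|$ for every linear map $A$. In particular, $\|V\|_p\lesssim n$.*
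2. *$\|r_k\|_p+\|D\Phi(\Delta_k)-K\|_p\lesssim n/\sqrt d$.*
3. *$\|\hat Z_k^2\|_p+\|(\hat X_{k+1}-\hat X_k)^2\|_p\lesssim n^{3/2}$.*
4. *For a function $u$ of one neuron,*
$$\|\mathbb E_{\Delta_k}u-\mathbb E_0u\|_p\lesssim\frac{\|u\|_2}{\sqrt d},\qquad \|\mathbb E_{\Delta_k}u-\mathbb E_0u-a_1(u)[\Delta_k]\|_p\lesssim\frac{n\|u\|_2}{d}.$$
5. *Up to errors of Hilbert–Schmidt norm $O(n\varepsilon)$,*
$$\mathbb E[Z_k\otimes Z_k]=2v\,\mathrm{Id},\quad \mathbb E[X_k\otimes X_k]=2(v+1)\mathrm{Id},\quad \mathbb E[X_k\otimes Z_k]=2\kappa(v+1)\mathrm{Id}.$$

The proof is in Appendix B.

## 3 The arrow of depth

### 3.1 Skewness of increments

**Definition 1 (Arrow).** $\mathcal A=d_{tv}\big((S_\ell,\dots,S_{\ell+L}),\,(S_{\ell+L},\dots,S_\ell)\big)$.

The statistic $T_k=\operatorname{tr}(\hat X_{k+1}-\hat X_k)^3$ changes sign when the two layers are exchanged. Under detailed balance, its mean would be zero.

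**Proposition 4 (Skewness).** *For deep $k$,*
$$\mathbb ET_k=\big(\vartheta+O(\varepsilon)\big)\frac{n^3}{\sqrt d},\qquad \vartheta=\frac{3\kappa(1-\kappa-\kappa^3)}{(1+\kappa)(1+\kappa+\kappa^2)}.$$
*Moreover, $\operatorname{Var}\sum_{k=\ell}^{\ell+L-1}T_k\lesssim Ln^3$.*

### 3.2 Irreversibility with depth

**Theorem 5 (Restated Theorem 1, finite width).** *Under Assumption 1 and (regime), there is a constant $c_3=c_3(F)$ such that*
$$\mathcal A\le c_3\sqrt{\frac{Ln^3}{d}},\qquad\text{and, if }\kappa^3+\kappa\ne1,\qquad \mathcal A\ge\frac{Ln^3}{Ln^3+c_3d}.$$

For example, two consecutive Gram matrices of a tanh network cannot be ordered when $d\gg n^3$. They can be ordered with probability tending to one when $d\ll n^3$.

**Theorem 6 (Restated Theorem 1, limit law).** *Under Assumption 1 and (regime), fix $\tau>0$ and take $L=\lfloor\tau d/n^3\rfloor$. Then*
$$\lim_{n\to\infty}\lim_{d\to\infty}\mathcal A=\operatorname{erf}\Big(\tfrac12\sqrt{\sigma(\kappa)\tau}\Big).$$

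Two examples illustrate the role of the activation.

- **Hyperbolic tangent.** Here $\kappa\approx0.93$ and $\sigma\approx0.03$. The increments are negatively skewed.
- **A critical gain.** For $F(x)=\tanh(ax)$, the coefficient $\kappa$ moves continuously from $1$ to $2/\pi\approx0.64$ as $a$ goes from $0$ to $\infty$. At some gain it equals the root $0.682\ldots$ of $\kappa^3+\kappa=1$. For this activation, the limiting arrow is zero for every $\tau$.

## 4 Gaussian approximation along depth

Let $\Gamma=\Sigma+2\,\mathrm{Id}$, and let $(\bar X_k)$ be the stationary process
$$\bar X_{k+1}=K\bar X_k+e_k,\qquad e_k\ \text{i.i.d. }\mathcal N(0,\Gamma).$$
Denote its marginal by $\pi$. By Lemma 2(2), its coordinates in a suitable basis are independent scalar Gaussian autoregressions. Hence it is reversible.

**Theorem 7.** *Under Assumption 1 and (regime),*
$$d_{tv}\big((X_\ell,\dots,X_{\ell+L}),(\bar X_0,\dots,\bar X_L)\big)\lesssim\sqrt{Ln^3/d}.$$

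The bound does not grow with $\ell$. When $\kappa^3+\kappa\ne1$, Theorem 5 shows that no reversible process approximates the trajectory with vanishing error unless $Ln^3/d\to0$.

The target differs from that of [11, Theorem 8], which compares $H_\ell$ with a matrix of i.i.d. Gaussian rows. For such a matrix, $|X|^2$ has mean $n^2+O(n)$. For the network, Lemma 3 gives the mean $(1+v+O(\varepsilon))n^2$. Both variances are $O(n^2)$. The two matrices are therefore at total variation distance $1-O(n^{-2})$, so the bound of that theorem cannot be small in our setting.

## 5 Individual neurons reveal the order in one step

Let $\mathsf p(H,H')$ be the transition density of $(H_k)$ with respect to the standard Gaussian measure. For a stationary chain, the mean of $\log[\mathsf p(H,H')/\mathsf p(H',H)]$ is the entropy production per step [13]. This log-ratio does not vanish as the width grows.

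**Theorem 8.** *Under Assumption 1 and (regime),*
$$d_{tv}\big((H_\ell,H_{\ell+1}),(H_{\ell+1},H_\ell)\big)\ge1-O(n^{-2}).$$
*As $n\to\infty$,*
$$\frac1{n^2}\log\frac{\mathsf p(H_\ell,H_{\ell+1})}{\mathsf p(H_{\ell+1},H_\ell)}\to\frac{1-\kappa^2}{2}\quad\text{in probability}.$$

## 6 Proofs

### 6.1 Proof of Theorem 7 (Gaussian approximation)

Put $\delta=\sqrt{n^3/d}$. We may assume $\delta\le1$. The step from $X_k$ to $X_{k+1}$ passes through the activation and then through the weights. The first part only needs a Wasserstein estimate, because the second part smooths it.

**Lemma 9 (Decoupling).** *Let $k$ be deep and $\delta\le1$. From the first $k$ layers and auxiliary randomness, one can construct $\bar\zeta\sim\mathcal N(0,\Sigma)$, independent of $(X_1,\dots,X_k)$, such that $\|Z_k-KX_k-\bar\zeta\|_2\lesssim\delta$.*

**Lemma 10 (Wishart step).** *For every $z\in\mathbb V$, the law $\mu$ of $X_{k+1}$ given the first $k$ layers satisfies*
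$$\mathrm{KL}\big(\mu\,\|\,\mathcal N(z,2\,\mathrm{Id})\big)\lesssim\delta^2+n|\Delta_k|^2+|Z_k-z|^2.$$

Condition on $X_1,\dots,X_k$. The law of $X_{k+1}$ is then a mixture of the laws $\mu$. By the independence in Lemma 9, the same mixture of the laws $\mathcal N(KX_k+\bar\zeta,2\,\mathrm{Id})$ equals $\mathcal N(KX_k,\Gamma)$. Joint convexity of relative entropy gives
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X_{k+1}\mid X_1,\dots,X_k)\,\|\,\mathcal N(KX_k,\Gamma)\big)\lesssim\delta^2. \tag{4}$$

Talagrand's inequality [20] states that $W_2^2\le2\|\Gamma\|\,\mathrm{KL}$ for a Gaussian target with covariance $\Gamma$. Therefore
$$W_2(X_{k+1},\pi)\le\|K\|\,W_2(X_k,\pi)+O(\delta).$$
This distance is $O(n)$ at the first deep layer, so $W_2(X_{\ell-1},\pi)\lesssim\delta$ if $c_1$ is large. Also, $d_{tv}(\mathcal N(z,\Gamma),\mathcal N(z',\Gamma))\le|z-z'|$. Together with (4) and Pinsker's inequality, this gives $d_{tv}(X_\ell,\pi)\lesssim\delta$.

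By (4) and the chain rule, the trajectory has relative entropy $O(L\delta^2)$ with respect to the autoregression started from the law of $X_\ell$. Pinsker's inequality completes the proof. ∎

### 6.2 Proofs of Lemmas 9 and 10

*Proof of Lemma 9.* By (2), $Z_k-KX_k=r_{k-1}+\zeta$, where $\zeta=\xi_k(U)$. Lemma 3 gives $\|r_{k-1}\|_2\lesssim\delta$. We argue conditionally on the first $k-1$ layers and average the errors over them. Write $\Delta=\Delta_{k-1}$, $C=I+\Delta$ and $h_i=C^{1/2}g_i$, where the $g_i$ are the rows of $G_k$.

**Step 1: $\zeta$ is nearly independent of $X_k$.** Take the QR decomposition $G_k=OR$. The factors are independent, and $X_k$ is a function of $R$. The entries of the triangular matrix $R$ are independent Gaussian or chi variables, so $R$ satisfies the Poincaré inequality with constant one. With $\zeta_0=\mathbb E[\zeta\mid O]$, we get
$$\|\zeta-\zeta_0\|_2\le\|\nabla_R\zeta\|_2.$$
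Changing $R$ by $\dot R$ changes $G_k$ by $G_kR^{-1}\dot R$. Hence $|\nabla_R\zeta|\le\sqrt d\,\|R^{-1}\|\,|\mathcal D|$, where
$$\mathcal D[B]=\frac1d\sum_i\nabla U(h_i)\,C^{1/2}B^\top g_i,\qquad B\in\mathbb R^{m\times m}.$$
The factor $\sqrt d\,\|R^{-1}\|$ is bounded in $L^4$, by the standard estimate for the smallest singular value of a tall Gaussian matrix.

Each summand of $\mathcal D$ has Hilbert–Schmidt norm $O(|\nabla U(h_i)|\,|g_i|)$. This is $O(n^{3/2})$ in $L^4$, because $\nabla U$ has rank at most $n$. By independence, $\mathcal D$ is within $O(\delta)$ of its conditional mean in $L^4$. Since $\mathbb E_\Delta U=\Phi(\Delta)-K\Delta$, that mean is
$$B\mapsto(D\Phi(\Delta)-K)\big[C^{1/2}(B+B^\top)C^{1/2}\big].$$
Its norm is $O(n/\sqrt d)$ in $L^4$ by Lemma 3(2). Thus $\|\zeta-\zeta_0\|_2\lesssim\delta$.

**Step 2: $\zeta$ is nearly Gaussian.** A Stein kernel of a centered vector $\zeta$ is a random operator $\Theta$ such that $\mathbb E\langle\zeta,\chi(\zeta)\rangle=\mathbb E\langle\Theta,\nabla\chi(\zeta)\rangle$ for all test fields $\chi$. By [14, Proposition 3.1], $W_2(\zeta,\mathcal N(0,\mathrm{Id}))\le\|\Theta-\mathrm{Id}\|_2$. Since $\Sigma$ is bounded above and below, a linear change of variables gives
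$$W_2(\zeta,\mathcal N(0,\Sigma))\lesssim\|\Theta-\Sigma\|_2.$$
For $u(g)=U(C^{1/2}g)-\mathbb E_\Delta U$, Gaussian integration by parts provides the kernel
$$\int_0^\infty e^{-t}(\mathsf P_t\nabla u)(\nabla u)^\top dt,$$
where $\mathsf P_t$ is the Ornstein–Uhlenbeck semigroup [5, 15]. Its mean is the covariance $\Sigma_\Delta$ of $u$. Bounding one factor in operator norm and the other in Hilbert–Schmidt norm shows that it is $O(n^{3/2})$ in $L^2$. The average $\Theta$ of these kernels over the $d$ neurons is a Stein kernel of $\zeta$, and $\|\Theta-\Sigma_\Delta\|_2\lesssim\delta$.

Next, $\Sigma_\Delta=\mathbb E_\Delta[U\otimes U]-r_{k-1}^{\otimes2}/d$. Lemma 2 gives $|a_1(U\otimes U)|=\frac12|\mathbb E[U\otimes U\otimes Q]|\lesssim n^{3/2}$ and $\|U\otimes U\|_2\lesssim n^2$. By Lemma 3,
$$\|\Sigma_\Delta-\Sigma\|_2\lesssim n^{3/2}/\sqrt d+n^3/d\lesssim\delta .$$

**Step 3: coupling.** By the first two steps, the conditional law of $\zeta_0$ is within $O(\delta)$ of $\mathcal N(0,\Sigma)$ in root-mean-square $W_2$ distance. Draw $\bar\zeta$ from an optimal coupling with $\zeta_0$, using auxiliary randomness. Given the first $k-1$ layers, $\bar\zeta$ has the law $\mathcal N(0,\Sigma)$ and is independent of $R$. It is therefore independent of $(X_1,\dots,X_k)$. ∎

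*Proof of Lemma 10.* First let $\Delta_k=0$ and $z=0$. The two laws have the same mean and covariance, so the relative entropy is the difference of their entropies. Let $\psi$ be the digamma function, let $\Gamma_{\rm E}$ be Euler's gamma function, and put $b_i=(d+1-i)/2$. The Wishart matrix $dS_{k+1}$ has entropy
$$\tfrac{m(m+1)}2\log2+\tfrac{m(m-1)}4\log\pi+\sum_{i=1}^m\Big[\log\Gamma_{\rm E}(b_i)-\tfrac{d-m-1}2\psi(b_i)+\tfrac d2\Big].$$
By Stirling's formula, the $i$-th bracket equals $\frac{m+1-i}2\log\frac d2+\frac i2+\frac12\log2\pi+O(m^2/d)$. The total is
$$\tfrac{m(m+1)}4\log(2\pi ed)+\tfrac m2\log2+O(m^3/d),$$
which is the Gaussian entropy up to $O(\delta^2)$.

In general, $X_{k+1}-Z_k$ is the image of the previous case under $\mathcal L:B\mapsto C^{1/2}BC^{1/2}$, where $C=I+\Delta_k$. This adds
$$\tfrac12\big[\operatorname{tr}(\mathcal L^2-\mathrm{Id})-\log\det\mathcal L^2\big]\lesssim|\mathcal L^2-\mathrm{Id}|^2\lesssim n|\Delta_k|^2$$
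to the relative entropy. The difference of the means adds $|Z_k-z|^2/4$. ∎

### 6.3 Proof of Proposition 4

The variance bound follows from (3) and Lemma 3(3). For the mean, put $\omega=n^3/\sqrt d$. We first compute how one layer changes a cubic trace.

Let $V\in\mathbb V$ be determined by the first $k$ layers. Suppose that, for a bounded number $\lambda$,
$$\|V\|_p\lesssim n,\qquad |\mathbb EV|\lesssim n/\sqrt d,\qquad |\mathbb E[V\otimes Z_k]-2\lambda\Pi|\lesssim n\varepsilon.$$
Let $u=s\hat Q+t\hat Y$ with $|s|,|t|\le1$, and let $\xi=\xi_{k+1}(u)$. We claim that
$$\frac{\mathbb E\operatorname{tr}(V+\xi)^3-\mathbb E\operatorname{tr}V^3}{\omega}=3\lambda(s^2+2\kappa st+\kappa t^2)+s^3+3\kappa st(s+t)+t^3+O(\varepsilon). \tag{5}$$

The term linear in $\xi$ has mean zero. The quadratic term is $3\,\mathbb E\langle V,\mathbb E_{\Delta_k}u^2-(\mathbb E_{\Delta_k}u)^2\rangle$, in which the squared mean contributes $O(n^3/d)$. We expand $\mathbb E_{\Delta_k}u^2$ by Lemma 3(4), using $\|u^2\|_2\lesssim n^2$.

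- The constant $\mathbb E_0u^2$ is a multiple of $I$ with trace $O(n^2)$. It contributes $O(n^{3/2}|\mathbb EV|)=O(\omega\varepsilon)$.
- The remainder contributes $O(n^4/d)=O(\omega\varepsilon)$.
- The linear term contributes $3d^{-1/2}\langle a_1(u^2),\mathbb E[V\otimes Z_k]\rangle=3\lambda d^{-1/2}\,\mathbb E_0\operatorname{tr}(u^2\hat Q)+O(\omega\varepsilon)$.

By (1), the cubic term has conditional mean $d^{-1/2}\big(\mathbb E_0\operatorname{tr}u^3+O(n^3|\Delta_k|)\big)$. Pairing Lemma 2(3) with $\mathcal T/8$ shows that $\mathbb E_0\operatorname{tr}(\hat u_1\hat u_2\hat u_3)$ equals $n^3$ or $\kappa n^3$, up to $O(n^{11/4})$. This proves (5).

We apply (5) three times. The values of $\lambda$ come from Lemma 3(5) and $|\mathrm{Id}-\Pi|=\sqrt n$. By Lemma 3(1)–(3), adding $\hat r_k$ to a bounded multiple of $\hat Z_k$ changes its expected cubic trace by $O(\omega\varepsilon)$.

1. For $\hat Z_{k+1}$, take $V=\kappa_n\hat Z_k+\hat r_k$, $\lambda=\kappa v$ and $(s,t)=(0,1)$. Then $b_k=\mathbb E\operatorname{tr}\hat Z_k^3/\omega$ obeys $b_{k+1}=\kappa_n^3b_k+3\kappa^2v+1+O(\varepsilon)$. Initially $|b_k|\lesssim\sqrt d$. After $O(\log d)$ further layers, $b_k=b+O(\varepsilon)$ with $b=v(1+2\kappa^2)/(1-\kappa^3)$.
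2. For $\hat Z_{k+1}-\hat X_{k+1}$, take $V=(\kappa_n-1)\hat Z_k+\hat r_k$, $\lambda=(\kappa-1)v$ and $(s,t)=(-1,1)$. Its expected cubic trace, divided by $\omega$, is $-(1-\kappa)^3b-3(1-\kappa)^2v+O(\varepsilon)$.
3. For $\hat X_{k+1}-\hat X_k$, take $V=\hat Z_k-\hat X_k$, $\lambda=v-\kappa(v+1)$ and $(s,t)=(1,0)$. This adds $3(1-\kappa)v-3\kappa+1$ to the previous value.

Since $(1-\kappa)v=1/(1+\kappa)$, the sum is
$$\frac{1+\kappa-3\kappa^2}{1+\kappa}-\frac{(1-\kappa)(1+2\kappa^2)}{(1+\kappa)(1+\kappa+\kappa^2)}=\vartheta .\qquad∎$$

### 6.4 Proofs of Theorems 5 and 8

The upper bound in Theorem 5 follows from Theorem 7 and the reversibility of $(\bar X_k)$. For the lower bound, let $\mu$ and $\mu^*$ be the laws of a list and of its reversal, and let $T$ change sign under reversal. By Cauchy–Schwarz,
$$(\mathbb ET)^2=\Big(\frac12\int T\,d(\mu-\mu^*)\Big)^2\le\mathbb E[T^2]\;d_{tv}(\mu,\mu^*). \tag{6}$$
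Apply this to $T=\sum_kT_k$. Since $\vartheta\ne0$, Proposition 4 gives $(\mathbb ET)^2/\operatorname{Var}T\gtrsim Ln^3/d$ for large $n_0$. The truncation error $O(d^{-10}/L)$ is absorbed by enlarging $c_3$. This proves Theorem 5.

For Theorem 8, take $T=\langle Z_\ell,X_{\ell+1}\rangle-\langle Z_{\ell+1},X_\ell\rangle$, which is a function of $(H_\ell,H_{\ell+1})$. By (2) and Lemma 3,
$$\mathbb ET=\big(v-\kappa^2(v+1)+O(\varepsilon)\big)n^2=\big(1-\kappa^2+O(\varepsilon)\big)n^2,\qquad \operatorname{Var}T\lesssim n^2 .$$
The first claim follows from (6). When no truncation occurs, Taylor expansion gives
$$\begin{aligned}\log\mathsf p(H_\ell,H_{\ell+1})&=\tfrac d2\big[\operatorname{tr}((I-C_\ell^{-1})S_{\ell+1})-\log\det C_\ell\big]\\&=\tfrac12\langle Z_\ell,X_{\ell+1}\rangle-\tfrac14|Z_\ell|^2+O\big(d^{-1/2}|Z_\ell|^2(|Z_\ell|+|X_{\ell+1}|)\big).\end{aligned}$$
The same expansion holds with the layers exchanged. The errors are $O(n^2\varepsilon)$ in $L^2$, and so is $|Z_\ell|^2-|Z_{\ell+1}|^2$, by (3) and Lemma 3(5). The log-ratio is therefore $T/2+o(n^2)$ in probability. ∎

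### 6.5 Proof of Theorem 6

Let $\nu$ be the law of $(\bar X_0,\bar X_1)$, and write $u^*(x,x')=u(x',x)$. For centered polynomials $u,w$, put
$$\langle\!\langle u,w\rangle\!\rangle=\sum_{j\in\mathbb Z}\mathbb E\,u(\bar X_0,\bar X_1)\,w(\bar X_j,\bar X_{j+1}).$$
The autoregression has spectral gap at least $c$, so $\langle\!\langle u,u\rangle\!\rangle\lesssim\|u\|^2_{L^2(\nu)}$. In the first two steps, $n$ is fixed.

**Step 1: expansion of one transition.** Draw $x\sim\pi$, and draw $x'$ by one transition of the untruncated chain $(X_k)$. We claim that, in total variation,
$$\mathrm{law}(x,x')=(1+d^{-1/2}\psi_1+d^{-1}\psi_2)\,\nu+o(1/d), \tag{7}$$
where $\psi_1$ and $\psi_2$ are polynomials.

By Section 2.2, the transition is $x'=Kx+\zeta+\eta$. Here $\zeta$ has the law of $d^{-1/2}\sum_iU(g_i)$ conditioned on $d^{-1/2}\sum_iQ(g_i)=x$. The term $\eta$ is the centered Wishart fluctuation for the covariance $I+(Kx+\zeta)/\sqrt d$.

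We use the following theorem [2, Theorem 19.5]. Consider i.i.d. vectors with all moments and nonsingular covariance, and suppose that some convolution power has an absolutely continuous component. Then their Edgeworth expansion holds to every order in total variation. The vector $(Q,U)(g)$ has nonsingular covariance and is a $C^1$ function on the connected set $\mathcal E\setminus\{0\}$. Its derivatives at finitely many points therefore span $\mathbb V^2$. A finite sum of copies is thus a submersion somewhere, and the theorem applies.

Choose $M$ so that $\pi(|x|>M\sqrt{\log d})\le d^{-2}$. Consider the region $|x|\le M\sqrt{\log d}$ and $|\zeta|,|\eta|\le\log d$. There, the explicit Wishart densities of $d^{-1/2}\sum_iQ(g_i)$ and of $\eta$ equal Gaussian densities times polynomial expansions in $d^{-1/2}$, with relative error $o(1/d)$. In particular, the density of $\pi$ with respect to the first of these laws is at most a fixed power of $d$.

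Take the Edgeworth expansion to an order that beats this power, and multiply it by this density and by the density of $\eta$. The mass outside the region is $o(1/d)$, since $\{|\zeta|>\log d\}$ before reweighting and $\{|\eta|>\log d\}$ have superpolynomially small probability. Integrating out $\zeta$ gives (7). Since the first marginal is exactly $\pi$, both polynomials have conditional mean zero given $x$.

**Step 2: likelihood ratios.** By Section 6.1, we may start the trajectory from $\pi$ at a cost $o(1)$. Since $L=O(d)$, (7) shows that its log-likelihood ratio with respect to the Gaussian trajectory is
$$d^{-1/2}\sum_{k<L}\psi_1(\bar X_k,\bar X_{k+1})-\frac L{2d}\,\mathbb E_\nu\psi_1^2+o(1)$$
in probability. For the reversed trajectory, $\psi_1$ is replaced by $\psi_1^*$. By the central limit theorem for chains with a spectral gap, the two log-ratios converge jointly to a Gaussian pair $(\Lambda,\Lambda^*)$.

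The terms $\psi_1(\bar X_k,\bar X_{k+1})$ are martingale differences, so $\mathbb Ee^\Lambda=1$. By symmetry, $\mathbb Ee^{\Lambda^*}=1$. Hence the singular parts vanish in the limit, and the likelihood ratios are uniformly integrable. With $D=\psi_1-\psi_1^*$, we obtain
$$\lim_{d\to\infty}\mathcal A=\tfrac12\mathbb E|e^\Lambda-e^{\Lambda^*}|=\operatorname{erf}\sqrt{\frac{\tau\langle\!\langle D,D\rangle\!\rangle}{8n^3}}. \tag{8}$$

Let $T(x,x')=\operatorname{tr}(\hat x'-\hat x)^3$. By Le Cam's third lemma, $L^{-1/2}\sum_kT_k$ is asymptotically normal under the law of the network, with mean $\sqrt{\tau/n^3}\,\langle\!\langle T,\psi_1\rangle\!\rangle$. Proposition 4 bounds its second moment and identifies this mean. Since $T^*=-T$, reversibility gives
$$\langle\!\langle T,D\rangle\!\rangle=2\langle\!\langle T,\psi_1\rangle\!\rangle=\big(2\vartheta+O(n^{-1/4})\big)n^3. \tag{9}$$

**Step 3: $D$ is nearly a multiple of $T$.** Write $m_{QQU}=\mathbb E[Q\otimes Q\otimes U]$, and similarly for the other third moments. For a Gaussian density $\varphi$, use the Hermite tensors $\mathrm H_j=(-\nabla)^j\varphi/\varphi$. The covariances are $2\,\mathrm{Id}$ for $x$ and $\eta$, $\Sigma$ for $\zeta$, and $\Gamma$ for $e=x'-Kx$. Before $\zeta$ is integrated out, the first-order term in Step 1 is
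$$\begin{aligned}&\tfrac12m_{QQU}[\mathrm H_2(x),\mathrm H_1(\zeta)]+\tfrac12m_{QUU}[x/2,\mathrm H_2(\zeta)]+\tfrac16m_{UUU}[\mathrm H_3(\zeta)]\\&\qquad+\tfrac16m_{QQQ}[\mathrm H_3(\eta)]+\tfrac14m_{QQQ}[Kx+\Sigma\,\mathrm H_1(\zeta),\mathrm H_2(\eta)].\end{aligned}$$
Conditioning on $e=\zeta+\eta$ turns $\mathrm H_i(\zeta)\otimes\mathrm H_j(\eta)$ into $\mathrm H_{i+j}(e)$, and produces $\psi_1$.

The first term is $O(n)$ in $L^2(\nu)$. Indeed, $m_{QQU}=8a_2(Y)$, because $U$ is orthogonal to $1$ and $Q$. The fluctuation of $\mathrm H_2(x)$ contributes $O(|a_2(Y)|)=O(n)$. Its mean has norm $O(n)$, and also contributes $O(n)$, since $|a_2(\langle B,Y\rangle)|\lesssim|B|$.

Each remaining term has the form $A[x,\mathrm H_2(e)]$ or $A[\mathrm H_3(e)]$, and such an expression has $L^2(\nu)$ norm $O(|A|)$. By Lemma 2, each coefficient $A$ is within $O(n^{5/4})$ of a multiple of $\mathcal T$. On the range of $\Pi$, all the covariances are scalar. The partial trace of $\mathcal T$ vanishes, being an invariant vector in that range. Hence, up to $O(n^{5/4})$ in $L^2(\nu)$, the polynomial $\psi_1$ is a linear combination of the four traces $\operatorname{tr}(\hat x^j\hat x'^{\,3-j})$.

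The antisymmetric combinations are spanned by $T$ and $\operatorname{tr}\hat x'^{\,3}-\operatorname{tr}\hat x^3$. The latter telescopes, so it is null for $\langle\!\langle\cdot,\cdot\rangle\!\rangle$. Orthogonal projection onto $T$ gives
$$\langle\!\langle D,D\rangle\!\rangle=\frac{\langle\!\langle T,D\rangle\!\rangle^2}{\langle\!\langle T,T\rangle\!\rangle}+O(n^{5/2}). \tag{10}$$

**Step 4: the constant.** On the range of $\Pi$, the covariance of $\pi$ is $2w\,\mathrm{Id}$, where $w\to(2-\kappa^2)/(1-\kappa^2)$. The increments have covariance $2q_j\mathrm{Id}$ at lag $j$, with
$$q_0=2w(1-\kappa_n),\qquad q_j=-w(1-\kappa_n)^2\kappa_n^{|j|-1}\quad(j\ne0).$$
By Wick's formula,
$$\langle\!\langle T,T\rangle\!\rangle=6\,|\mathcal T/8|^2\sum_j(2q_j)^3=\Big(\frac{36(2-\kappa^2)^3}{(1+\kappa)(1+\kappa+\kappa^2)}+o(1)\Big)n^3 .$$
With (9) and (10), this gives $\langle\!\langle D,D\rangle\!\rangle/n^3\to2\sigma(\kappa)$. Substituting in (8) proves the theorem. ∎

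## 7 Discussion

The high-entropy state of a deep batch-normalized network violates detailed balance. The violation is visible in one step at the level of neurons. At the level of Gram matrices, it takes on the order of $d/n^3$ layers to detect, and on shorter windows the network cannot be distinguished from a Gaussian system in equilibrium. A gradient flow formulation of the kind sought in [11] therefore cannot rest on reversibility of the representations, although it may describe the fluctuations of their Gram matrices.

Our analysis starts near the stationary moments and stops at a depth exponential in $d/n^2$. It does not cover linear activations, where $\kappa=1$, or ReLU, where $\kappa'=1$. In both cases the contraction degenerates as the batch grows. Theorem 5 is uniform in $n$, $d$ and $L$, but we prove Theorem 6 only as an iterated limit.

At the critical value $\kappa^3+\kappa=1$, Theorem 6 shows that windows of length proportional to $d/n^3$ are too short. We have not determined how many layers are needed there. We conjecture that the diagonal entries of the Gram matrix then carry the signal, and that the answer is typically of order $d/n^2$.

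## Appendix

Both proofs use the Gaussian Poincaré inequality in $L^p$ [17]. It states that a Hilbert-valued Sobolev function of a standard Gaussian vector satisfies $\|u-\mathbb Eu\|_p\lesssim\|\nabla u\|_p$.

### A Proof of Lemma 2

We may assume $F=f$ and $\mathbb E\gamma f(\gamma)=\sqrt\kappa$, since this does not change $Y$. Write $g=P\tilde g$ with $\tilde g\sim\mathcal N(0,I_n)$. Put $y=\phi(g)$ and $\tilde y=f(\tilde g)$, so that $\tilde y$ has i.i.d. standardized coordinates.

The quantities $|N(g)-\tilde g|$ and $|\tilde y-P\tilde y|$ are $O(1)$ in $L^p$. Hence $\|Pf(N(g))-\tilde y\|_p\lesssim1$. This gives $\beta=1+O(n^{-1/2})$ and
$$\|y-\tilde y\|_p\lesssim1. \tag{11}$$

*Part 1.* We have $|\phi|\lesssim\sqrt n$ and $\|\nabla\phi(h)\|\lesssim\sqrt n/|h|$, and the latter is bounded in $L^p$ for large $n$. Symmetry gives $\mathbb Ey=0$, so the Poincaré inequality yields $\|\langle a,y\rangle\|_p\lesssim|a|$. Summing over the rows of $B$ gives $\|By\|_p\lesssim|B|$. The gradient of $\langle B,Y\rangle$ is $2\nabla\phi^\top By$, so a second application gives $\|\langle B,Y\rangle\|_p\lesssim|B|$.

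The same argument applies to $Q$, to $\tilde Q=\tilde g\tilde g^\top-I_n$ and to $\tilde Y=\tilde y\tilde y^\top-I_n$. It follows that $\|K\|\lesssim1$. The remaining bounds follow from those on $\phi$ and $\nabla\phi$.

*Part 2.* By Schur's lemma, $K$, $\Sigma$ and $\mathbb E[Y\otimes Y]$ are scalar on each part. They are bounded by Part 1. From (11), $\langle y,g\rangle=\sqrt\kappa\,n+O(\sqrt n)$ and $|y|^2=n+O(\sqrt n)$ in $L^p$. Thus
$$\operatorname{tr}K=\kappa n^2/2+O(n^{3/2}),\qquad \mathbb E|Y|^2=n^2+O(n^{3/2}).$$
The largest part has dimension $n^2/2+O(n)$. On it, the three operators therefore have the eigenvalues $\kappa$, $2(1-\kappa^2)$ and $2$, up to $O(n^{-1/2})$. This also proves the two Hilbert–Schmidt estimates.

For the middle part, test against $B=P\operatorname{diag}(1,-1,0,\dots,0)P$, for which $\langle B,Y\rangle=y_1^2-y_2^2$. Exchangeability and (11) give $\|y_j-\tilde y_j\|_2\lesssim n^{-1/2}$. With the moment bounds of Part 1, the eigenvalues of $K$ and $\Sigma$ converge to $\kappa'$ and $\operatorname{Var}(f(\gamma)^2-\kappa'\gamma^2)$.

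Scale invariance gives $KI=0$. The eigenvalue of $\Sigma$ on $I$ is then $\operatorname{Var}(|y|^2)/m$. Now $\beta|y|^2-\sum_jf(N(g)_j)^2$ is bounded in probability, and $N(g)$ is obtained from $\tilde g$ by empirical standardization. By the delta method, $(\beta|y|^2-n)/\sqrt n$ is asymptotically normal, with variance $\operatorname{Var}(f(\gamma)^2-b\gamma-b'\gamma^2)$ for some constants $b,b'$. By Fatou's lemma, this variance bounds the lower limit of the eigenvalue from below.

The last two variances are positive unless $f^2$ is a polynomial of degree at most two. Since $f$ is $C^1$ and has a zero, it would then be affine, contradicting $\kappa<1$.

*Part 3.* Suppose that $\|\langle B,u_j\rangle\|_3\lesssim|B|$ for $j=1,2,3$. With primes denoting an independent copy, Hölder's inequality gives
$$|\mathbb E[u_1\otimes u_2\otimes u_3]|^2=\mathbb E\prod_j\langle u_j,u_j'\rangle\lesssim\prod_j\|u_j\|_3 .$$
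We have $\|Y-\tilde Y\|_3+\|Q-\tilde Q\|_3\lesssim\sqrt n$. Replacing $Q,Y$ by $\tilde Q,\tilde Y$, one factor at a time, thus changes the tensor by $O(n^{5/4})$.

An entry of the new tensor is indexed by three pairs of coordinates. By independence and centering, it vanishes unless the pairs form a triangle or involve at most two coordinates. There are $8n(n-1)(n-2)$ entries of the first kind, each equal to $t$. There are $O(n^2)$ entries of the second kind, each bounded. The new tensor is therefore within $O(n)$ of $t\,\mathbb E\tilde Q^{\otimes3}$, where $\mathbb E\tilde Q^{\otimes3}[A,B,D]=8\operatorname{tr}(ABD)$.

Fixing one unit argument of this last tensor leaves a tensor of norm $O(\sqrt n)$. Restricting all three arguments to a subspace of codimension $O(n)$ thus changes it by $O(n)$. This yields $\mathcal T$ and the estimate of its norm. ∎

### B Concentration analysis: proof of Lemma 3

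*Inequality (3).* We bound the derivatives of one layer in $L^p$, conditionally on the past and uniformly in $\Delta_{k-1}$. The truncation is $1$-Lipschitz and does not increase these bounds.

The derivative of $Z_k$ with respect to $Z_{k-1}$ is an average of $d$ i.i.d. operators with mean $D\Phi(\Delta_{k-1})$. Each has operator norm $O(|\phi(h_i)|\,\|\nabla\phi(h_i)\|\,|g_i|)=O(n)$. By the matrix Hoeffding inequality [21], the average deviates from its mean by more than $s$ in operator norm with probability at most $2n^2e^{-cds^2/n^2}$. Its operator norm is therefore at most $\alpha+O(n\sqrt{\log n/d})\le\alpha'<1$ in $L^p$. The derivative of $X_k$ with respect to $Z_{k-1}$ has operator norm $O(\|G_k^\top G_k/d\|)$, which is bounded in $L^p$.

The derivative of $(X_k,Z_k)$ with respect to $G_k$ has squared operator norm at most a constant times
$$\Big\|\frac1d\sum_i\Big(h_ih_i^\top+\|\nabla\phi(h_i)\|^2\phi(h_i)\phi(h_i)^\top\Big)\Big\| .$$
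The mean of this matrix has bounded operator norm, and its fluctuation is $O(n/\sqrt d)$ in $L^p$.

By successive conditioning, the derivative of $(X_k,Z_k)$ with respect to $G_j$ has operator norm $O(\alpha'^{\,k-j})$ in $L^{2p}$. Hence
$$\|\nabla_{G_j}u\|_p\lesssim\sum_{k\ge j}\alpha'^{\,k-j}\|\nabla_{(X_k,Z_k)}u\|_{2p}.$$
The Poincaré inequality, followed by the inequalities of Minkowski and Young, gives (3).

*Parts 1 and 2.* Since $\|Z_{k+1}\|_p\le\alpha\|Z_k\|_p+O(n)$, we have $\|Z_k\|_p\lesssim n$ after $O(\log d)$ layers. Put $\mu_k=|\mathbb EZ_k|$. By (3), $\|AZ_k\|_p\lesssim(1+\mu_k)|A|$. Write $a_j[Z]$ for the contraction of one argument of $a_j$ with $Z$. For $|B|=1$, (1) gives
$$\mathbb E|\langle B,r_k\rangle|\le\sum_{j\ge2}\rho^{j-2}\,\mathbb E\Big[|\Delta_k|\,\big|a_j(\langle B,Y\rangle)[Z_k]\big|\Big]\lesssim\frac{n}{\sqrt d}(1+\mu_k).$$
Thus $\mu_{k+1}\le(\|K\|+O(n/\sqrt d))\mu_k+O(n/\sqrt d)$, and $\mu_k\lesssim n/\sqrt d$ after $O(\log d)$ further layers. Since $\mathbb EX_{k+1}=\mathbb EZ_k$, Part 1 follows from (3). Next,
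$$\|D\Phi(\Delta_k)-K\|_p\le\sum_{j\ge2}j\rho^{j-2}\|a_j(Y)[\Delta_k]\|_p\lesssim n/\sqrt d .$$
This operator is the gradient of $r_k$ with respect to $Z_k$. So (3) and the bound on $\mathbb Er_k$ give Part 2.

*Part 3.* Let $V$ be $\hat Z_k$ or $\hat X_{k+1}-\hat X_k$. Part 1 gives $\mathbb E|Va|^2\lesssim n|a|^2$ for every vector $a$, so $|\mathbb EV^2|\lesssim n^{3/2}$. The derivative of $V\mapsto V^2$ has Hilbert–Schmidt norm at most $2\sqrt n\,|V|$. Now apply (3).

*Part 4.* The $j$-th term of (1) has norm at most $|\Delta_k|^{j-1}|a_j(u)[\Delta_k]|$. By Part 1, $\|a_j(u)[\Delta_k]\|_{2p}\lesssim\|u\|_2/\sqrt d$ and $\|\Delta_k\|_{2p}\lesssim n/\sqrt d$. Sum over $j\ge1$ or $j\ge2$, using $|\Delta_k|\le\rho$.

*Part 5.* In (2), the noise terms are centered given the past. By Part 4, their conditional covariances differ from the values at $\Delta=0$ by $O(n^2/\sqrt d)$ in $L^p$. The terms involving $r_k$ also contribute $O(n^2/\sqrt d)$. For $M_k=\mathbb E[Z_k\otimes Z_k]$, Lemma 2(2) and $v=\kappa^2v+1$ then give
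$$M_{k+1}-2v\,\mathrm{Id}=K(M_k-2v\,\mathrm{Id})K+O(n\varepsilon).$$
This proves the first estimate after $O(\log d)$ further layers. With the same error, $\mathbb E[X_{k+1}\otimes X_{k+1}]=M_k+2\,\mathrm{Id}$ and $\mathbb E[X_{k+1}\otimes Z_{k+1}]=M_kK+2K$, which give the other two. ∎
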